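# The convergence radius of one-level nonlinear Schwarz preconditioning for nonlinear diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Without a coarse space, Schwarz preconditioned Krylov solvers slow down as subdomains are added. The outer Newton iteration of RASPEN is often regarded as free of this effect. We show that it is not. We study ASPEN, RASPEN and SRASPEN, with exact inner solves, for two-point flux discretizations of $-\nabla\cdot(k(u)\nabla u)+g(u)=f$, where $k$ is smooth and uniformly positive and $g$ is smooth and nondecreasing. We first construct a norm on the skeleton in which these methods converge locally and quadratically, with constants independent of the mesh and of the decomposition. We then consider uniform grids in dimension $d\ge2$, with cubic subdomains of small size $H$ and overlap $\delta$. If $(1/k)''$ is uniformly negative along the solution on a ball where the solution is Lipschitz, the radius of convergence in the maximum norm is of exact order $\sqrt{H\delta}$. The radius of the unpreconditioned Newton method stays bounded below. In a small ball of radius $r\gg\sqrt{H\delta}$, singular Jacobians separate all but an exponentially small fraction of the points from the solution. The result covers the five-point discretization of a standard test with $k(u)=1+u^2$, where Newton's method converges from every initial guess. For a one-dimensional periodic variant, an open set of initial guesses within distance $H$ of the solution is attracted to a cycle.

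**Key-words:** Newton, nonlinear preconditioner, Restricted Additive Schwarz, scalability, radius of convergence

## 1. Introduction.

Newton's method for a discretized nonlinear partial differential equation $F(u)=0$ is fast near the solution but may be unreliable elsewhere. Left nonlinear preconditioning replaces $F$ by a function $\mathcal F$ with the same root, built from nonlinear subdomain solves, in order to enlarge the region of fast convergence. The idea goes back to ASPIN [3]. Its exact Jacobian version is called ASPEN, the restricted version is RASPEN [5], and the formulation of RASPEN on the skeleton is SRASPEN [4].

Local convergence of nonlinear Schwarz iterations and of ASPIN is established in [6] and [1]. Global monotone convergence is known for certain concave systems with diagonal nonlinearities [2], while cycles can occur for a one-dimensional equation with an oscillating nonlinearity and two subdomains [12]. These results do not quantify the effect of the number of subdomains on the region of convergence, and the numerical evidence is mixed. It is observed in [5, Section 3.2] that adding subdomains affects the linear iterations and not the Newton iterations. On harder problems, a coarse space is found to matter for the nonlinear convergence too [10, 11].

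Ettaouchi, Giraud, Kruse and Tardieu [7] prove that, close to the solution, the error after a RASPEN step is at most a constant $\beta$ times the square of the previous error on the skeleton. They point out that their analysis does not compare $\beta$ with the corresponding constant $\beta'$ of Newton's method. They expect the small dimension of the skeleton to make up for a possible loss.

In this work we carry out the comparison, in the maximum norm, for nonlinear diffusion problems of the form (2.1) below. There are three main results.

1. For every mesh and decomposition, the preconditioned iteration converges quadratically, with uniform constants, if the initial error is small in a norm that measures its oscillation on the skeleton (Theorem 3.4). Where $k'$ stays away from zero with a fixed sign, this smallness is also necessary for the next iterate to remain near the solution (Theorem 3.5).
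2. For cubic subdomains of small size $H$ and overlap $\delta$ in dimension $d\ge 2$, the constant $\beta$ is of exact order $1/(H\delta)$ and the radius of convergence is of exact order $\sqrt{H\delta}$ (Theorem 3.8). This requires sign conditions on $k'$ and $(1/k)''$ along the solution on some ball. Every nonconstant $k$ meets them for suitable data, and so does the diffusion test of [7]. In contrast, $\beta'$ is bounded and Newton's radius is bounded below.
3. On a periodic one-dimensional problem where Newton's method converges globally, the preconditioned iteration fails on an open set of initial guesses within distance $H$ of the solution (Theorem 4.2).

The cause is that a subdomain solve averages its boundary values nonlinearly. An oscillating error therefore produces a bias proportional to its variance. The global linear solve adds up these biases and amplifies them by the norm of the inverse of the one-level preconditioned Jacobian. Solving the linear systems exactly does not remove this effect.

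Two tools are borrowed from other fields. Our norm is modeled on the BMO norm of a martingale, used in a similar way for quadratic backward stochastic differential equations [14]. Singular Jacobians are detected by a variant of an inequality of Friedland and Karlin [8]. We prove the versions that we need.

Section 2 describes the problem and the methods. Section 3 contains the convergence analysis, first for arbitrary decompositions and then for cubic ones. Section 4 applies it to two test models.

## 2. Nonlinear Overlapping Schwarz Methods.

### 2.1. Model Problem.

We consider $-\nabla\cdot(k(u)\nabla u)+g(u)=f$ in $\Omega$, with $u=u_D$ on $\partial\Omega$. The functions $k$ and $g$ are smooth on $\mathbb R$, with $\inf k>0$, $g'\ge0$ and $g(0)=0$. Set $K(s)=\int_0^sk$. In a two-point flux scheme, take the conductivity of an edge to be the mean of $k$ between the two nodal values. This gives

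$$F(u):=AK(u)+g(u)-b=0,\qquad u\in V=\mathbb R^n. \tag{2.1}$$

Scalar functions, products and inequalities are understood componentwise. A vector used as a matrix factor stands for a diagonal matrix. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the vector of ones and $\rho$ for the spectral radius. We assume that $A$ is nonsingular and that

$$A_{xy}\le0\ \ (x\ne y),\qquad A\mathbf 1\ge0,\qquad \|A^{-1}(\mathbf 1+|b|)\|\le B. \tag{2.2}$$

Symmetry is not required. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$, $g$ and $B$.

Let $q=g\circ K^{-1}$. We use the following classical facts about M-matrices [13, Sections 2.4 and 13.5]. For a diagonal matrix $Q\ge0$, the principal submatrices of $A+Q$ have nonnegative inverses, which decrease entrywise when $Q$ increases. The map $w\mapsto Aw+q(w)$ is a diffeomorphism, and the same holds with a principal submatrix in place of $A$.

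Hence (2.1) has a unique solution $u^*$. The vector $w^*=K(u^*)$ solves $(A+Q)w^*=b$ for some $Q\ge 0$, so $\|w^*\|\le B$. Throughout, $e=u-u^*$.

The *radius of convergence* of an iteration $u\mapsto u^+$ is the supremum of the $r$ such that, from every initial guess with $\|e\|<r$, all iterates are defined and converge to $u^*$. Its *quadratic constant* is $\limsup_{e\to0}\|u^+-u^*\|/\|e\|^2$. For Newton's method applied to $F$, we denote these by $r'$ and $\beta'$.

**PROPOSITION 2.1.** *If $\|e\|\le1$, the Newton iterate for $F$ satisfies $\|u^+-u^*\|\le C\|e\|^2$. In particular, $r'\ge c$ and $\beta'\le C$.*

*Proof.* We have $dF(u)=(A+Q)k(u)$ with $Q=q'(K(u))$. The remainders $r_K=k(u)e-K(u)+w^*$ and $r_g=g'(u)e-g(u)+g(u^*)$ are bounded by $C\|e\|^2$, and $dF(u)(u^+-u^*)=Ar_K+r_g$. Thus

$$k(u)(u^+-u^*)=r_K+(A+Q)^{-1}(r_g-Qr_K),$$

and $\|(A+Q)^{-1}\|\le B$. □

### 2.2. Decomposition of the Domain.

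Let $\Omega_1^0,\dots,\Omega_N^0$ be a partition of the nodes, and let $\Omega_i\supset\Omega_i^0$ be the overlapping subdomains. We denote by $R_i$ the restriction to $\Omega_i$ and by $P_i$ the extension by zero. The weights $D_i$ are nonnegative diagonal matrices, supported in $\Omega_i$, with $\sum_iD_i=I$.

A node $y\notin\Omega_i$ is a *ghost node* of $\Omega_i$ if $A_{xy}\ne0$ for some $x\in\Omega_i$. The *skeleton* $\Sigma$ is the set of all ghost nodes, and $|\phi|_\Sigma=\max_\Sigma|\phi|$.

For a diagonal matrix $Q\ge0$, define

$$M_i[Q]=P_i\big(R_i(A+Q)P_i\big)^{-1}R_i,\qquad L_i[Q]=-M_i[Q]\,A\,(I-P_iR_i).$$

Both matrices are nonnegative and decrease when $Q$ increases. The nonzero columns of $L_i[Q]$ correspond to ghost nodes of $\Omega_i$, and

$$\phi-L_i[Q]\phi=M_i[Q](A+Q)\phi\quad\text{on }\Omega_i. \tag{2.3}$$

In particular, $L_i[Q]\mathbf 1\le\mathbf 1$. We omit the argument when it is $Q^*=q'(w^*)$, and we set

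$$L=\sum_iD_iL_i,\qquad t_i=M_i\mathbf 1 .$$

Thus $L$ is the linear Schwarz iteration matrix for $A+Q^*$. The positive vector $\phi=(A+Q^*)^{-1}\mathbf 1$ satisfies $L\phi<\phi$ by (2.3), so $\rho(L)<1$, as in [9]. Therefore

$$G:=(I-L)^{-1}\ge0,\qquad G\sum_iD_iM_i=(A+Q^*)^{-1}\le A^{-1}. \tag{2.4}$$

The number $\tau=\|G\|\ge1$ measures the conditioning of the linear one-level method.

### 2.3. Acceleration by Newton's Method.

The local correction $C_i(u)$ is the unique solution of $R_iF(u-P_iC_i(u))=0$. With the local solutions $v_i=P_i(R_iu-C_i(u))$, define

$$T(u)=\sum_iD_iv_i,\qquad \mathcal F(u)=u-T(u),\qquad \Phi(u)=u-d\mathcal F(u)^{-1}\mathcal F(u).$$

The map $\Phi$ is defined where $d\mathcal F(u)$ is invertible. We denote its radius of convergence by $r_\Phi$ and its quadratic constant by $\beta$.

If $D_i$ is the indicator of $\Omega_i^0$, this is RASPEN, whose skeleton values are the SRASPEN iterates [4, 7]. If the subdomains containing a node all have the same weight there, $\mathcal F$ differs from $\sum_iP_iC_i$ by a fixed diagonal factor, so $\Phi$ is the ASPEN iteration. In all cases,

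$$\Phi(u)=T(u)+dT(u)\big(\Phi(u)-u\big). \tag{2.5}$$

Since $T(u)$ depends only on the skeleton values of $u$, so does $\Phi(u)$, as observed in [7].

**LEMMA 2.2.** *Let $Q_i=q'(K(v_i))$. For every $u\in V$,*

$$dT(u)=\sum_iD_i\,k(v_i)^{-1}L_i[Q_i]\,k(u)\ \ge 0. \tag{2.6}$$

*Let $|e|_\Sigma\le1$, $\omega=K(u)-w^*$, $\omega_i=K(v_i)-w^*$ and $\eta=|\omega|_\Sigma$. Then, on $\Omega_i$ and for all $\phi\in V$,*

$$|\omega_i|\le\eta,\qquad|\omega_i-L_i\omega|\le C\eta^2t_i,\qquad|L_i[Q_i]\phi-L_i\phi|\le C\eta\,|\phi|_\Sigma\,t_i. \tag{2.7}$$

*Proof.* Differentiating the local equation gives (2.6). Subtracting $R_iF(u^*)=0$ from the local equation gives $\omega_i=L_i[\bar Q_i]\omega$ on $\Omega_i$, where $\bar Q_i\ge0$ contains the difference quotients of $q$ between $w^*$ and $K(v_i)$. Hence $|\omega_i|\le\eta$. It follows that $Q_i-Q^*$ and $\bar Q_i-Q^*$ are bounded by $C\eta$ on $\Omega_i$. The other two bounds follow from the identity $L_i[Q]-L_i=-M_i(Q-Q^*)L_i[Q]$. □

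## 3. Convergence Analysis.

We first identify the quantity that governs one step of the iteration, on an arbitrary decomposition. We then evaluate it on cubic subdomains.

### 3.1. A norm on the skeleton.

Fix $i$ and $x\in\Omega_i$. Let $Y$ be a random node that equals $y$ with probability $(L_i)_{xy}$. The missing probability is assigned to an extra point, where $\phi(Y)=0$ for every $\phi\in V$. Then $(L_i\phi)_x=\mathbb E\,\phi(Y)$, and the value at $x$ of

$$\Gamma_i(\phi)=L_i(\phi^2)-(L_i\phi)^2$$

is the variance of $\phi(Y)$.

For a family $f=(f_i)$ of functions on the $\Omega_i$, put

$$\langle f\rangle=\Big\|G\sum_iD_i|f_i|\Big\|.$$

This quantity is monotone in $|f|$ and subadditive. The Cauchy–Schwarz inequality gives $\langle f\tilde f\rangle^2\le\langle f^2\rangle\langle\tilde f^2\rangle$. We define

$$[\phi]=\langle\Gamma(\phi)\rangle^{1/2},\qquad\|\phi\|_*=\big(|\phi|_\Sigma^2+[\phi]^2\big)^{1/2}.$$

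Thus $[\phi]^2$ is the largest expected sum of the local variances of $\phi$ along the Markov chain with transition matrix $L$. The quantity $\|\cdot\|_*$ is a norm on the skeleton values, and

$$|\phi|_\Sigma\le\|\phi\|_*\le\sqrt{1+\tau}\,|\phi|_\Sigma. \tag{3.1}$$

The next lemma shows that the output of a global solve does not suffer from the factor $\sqrt{1+\tau}$.

**LEMMA 3.1.** *If $(I-L)z=\sum_iD_if_i$, then $\|z\|\le\langle f\rangle$ and $[z]^2\le2\|z\|\langle f\rangle$.*

*Proof.* The first bound follows from $G\ge0$. By convexity, $\sum_iD_i(L_iz)^2\ge(Lz)^2$. Hence

$$\sum_iD_i\Gamma_i(z)\le L(z^2)-(Lz)^2=-(I-L)(z^2)+(z+Lz)(z-Lz).$$

Apply $G$, discard the term $-z^2$, and use $|z+Lz|\le2\|z\|$. □

The solution and the reaction term will enter our estimates only through

$$\theta_i=\Gamma_i(w^*)+|w^*-L_iw^*|+t_i\quad\text{on }\Omega_i .$$

By (2.3), $w^*-L_iw^*=M_i(b-q(w^*)+Q^*w^*)$ on $\Omega_i$. So (2.2) and (2.4) bound $\langle\cdot\rangle$ for the last two terms of $\theta$. Lemma 3.1 with $z=w^*$ then bounds it for the first. Thus

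$$\langle\theta\rangle\le C. \tag{3.2}$$

**LEMMA 3.2.** *Let $\Lambda$ be a smooth function on $\mathbb R^2$, and let $|\phi|_\Sigma\le C$. Put $\varepsilon=|\phi|_\Sigma$ if $\Lambda(\cdot,0)=0$, and $\varepsilon=1$ otherwise. For $x\in\Omega_i$, let $Z=\Lambda(w^*(Y),\phi(Y))$ and $X=\Gamma_i(\phi)^{1/2}$. Then, at $x$,*

$$\sqrt{\operatorname{Var}Z}\le C\big(X+\varepsilon\sqrt{\theta_i}\big),\qquad\big|\mathbb EZ-\Lambda(w^*,L_i\phi)\big|\le C\big(X^2+X\sqrt{\theta_i}+\varepsilon\theta_i\big).$$

*If $\Lambda(\cdot,0)=0$, then also $\|\Lambda(w^*,\phi)\|_*\le C\|\phi\|_*$. The constants may depend on $\Lambda$.*

*Proof.* All arguments of $\Lambda$ lie in the rectangle $[-B,B]\times[-|\phi|_\Sigma,|\phi|_\Sigma]$. There, the derivatives of order at most two are bounded by $C$, and $|\partial_1\Lambda|+|\partial_1^2\Lambda|\le C\varepsilon$.

Compare $Z$ with the value of $\Lambda$ at the mean $(L_iw^*,L_i\phi)_x$. The mean value theorem gives the first bound. In Taylor's formula at this point, the linear term has expectation zero, and the remainder has expectation at most $C(X^2+X\sqrt{\theta_i}+\varepsilon\theta_i)$ in absolute value. Replacing $L_iw^*$ by $w^*$ costs at most $C\varepsilon\theta_i$. This gives the second bound.

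For the last assertion, square the first bound and use (3.2). □

The changes of variable between $e$ and $\omega=K(u)-w^*$ are of this form. Consequently,

$$c|e|_\Sigma\le|\omega|_\Sigma\le C|e|_\Sigma,\qquad c\|e\|_*\le\|\omega\|_*\le C\|e\|_*\qquad\text{if }|e|_\Sigma\le1. \tag{3.3}$$

### 3.2. Convergence on an arbitrary decomposition.

On $\Omega_i$, define

$$s_i=\frac{k(u^*)}{k(v_i)}\Big(k(v_i)(v_i-u^*)-L_i[Q_i]\big(k(u)e\big)\Big),\qquad E_iz=\frac{k(u^*)}{k(v_i)}L_i[Q_i]\Big(\frac{k(u)}{k(u^*)}z\Big)-L_iz .$$

By (2.6), $d\mathcal F(u)$ is similar to $I-L-\sum_iD_iE_i$. By (2.5), the scaled new error $z=k(u^*)(\Phi(u)-u^*)$ solves

$$(I-L)z=\sum_iD_i(s_i+E_iz). \tag{3.4}$$

Let $\kappa=k'(u^*)/k(u^*)^2$. The leading part of the source term $s_i$ is a multiple of the local variance.

**LEMMA 3.3.** *Let $|e|_\Sigma\le1$, $\eta=|\omega|_\Sigma$ and $\sigma=\|\omega\|_*$. Then, for every $z\in V$,*

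$$\big\langle s+\tfrac12\kappa\,\Gamma(\omega)\big\rangle\le C\eta\,\sigma(1+\sigma), \tag{3.5}$$

$$\langle Ez\rangle\le C\sigma[z]+C\sigma(1+\sigma)\|z\|. \tag{3.6}$$

*If $k$ is constant, then $\langle s\rangle\le C\eta^2$ and $\langle Ez\rangle\le C\eta\|z\|$.*

*Proof.* Let $\psi=k\circ K^{-1}$. Define smooth functions $m$ and $\vartheta$ by

$$\frac{\psi(a+o)}{\psi(a)}=1+m(a,o),\qquad\psi(a+o)\big(K^{-1}(a+o)-K^{-1}(a)\big)=o+o^2\vartheta(a,o).$$

Then $m(\cdot,0)=0$ and $\vartheta(w^*,0)=\kappa/2$. Fix $x\in\Omega_i$ and evaluate all vectors at $x$. Write $a=w^*(Y)$, $o=\omega(Y)$, $X^2=\operatorname{Var}o$ and $\nu=m(w^*,\omega_i)$. The factor $k(v_i)/k(u^*)=1+\nu$ is bounded above and below, and $|\nu|\le C\eta$.

*The source term.* Put $Z=\vartheta(a,o)$ and $\bar\vartheta=\vartheta(w^*,L_i\omega)$. By (2.7),

$$\begin{aligned}(1+\nu)s_i&=\omega_i+\omega_i^2\vartheta(w^*,\omega_i)-L_i[Q_i]\big(\omega+\omega^2\vartheta(w^*,\omega)\big)\\&=(\mathbb Eo)^2\bar\vartheta-\mathbb E(o^2Z)+O(\eta^2t_i)\\&=-\bar\vartheta X^2-\operatorname{Cov}(o^2,Z)-\mathbb E(o^2)(\mathbb EZ-\bar\vartheta)+O(\eta^2t_i).\end{aligned}$$

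The standard deviation of $o^2$ is at most $2\eta X$, and $\bar\vartheta/(1+\nu)=\kappa/2+O(\eta)$. Lemma 3.2 therefore gives

$$|s_i+\tfrac12\kappa X^2|\le C\big(\eta X^2+\eta X\sqrt{\theta_i}+\eta^2\theta_i\big).$$

Now (3.5) follows from $\langle X^2\rangle\le\sigma^2$, (3.2) and $\eta\le\sigma$.

*The perturbation of the Jacobian.* Put $\mu=m(a,o)$. By (2.7),

$$(1+\nu)E_iz=\operatorname{Cov}\big(\mu,z(Y)\big)+(\mathbb E\mu-\nu)L_iz+O(\eta t_i\|z\|),$$

and $\nu=m(w^*,L_i\omega)+O(\eta^2t_i)$. Lemma 3.2 with $\varepsilon=\eta$ yields

$$|E_iz|\le C\big(X+\eta\sqrt{\theta_i}\big)\Gamma_i(z)^{1/2}+C\big(X^2+X\sqrt{\theta_i}+\eta\theta_i\big)\|z\|,$$

which implies (3.6).

If $k$ is constant, then $m=\vartheta=0$ and only the terms $O(\eta^2t_i)$ and $O(\eta t_i\|z\|)$ remain. □

**THEOREM 3.4.** *There are $c,C>0$, depending only on $k$, $g$ and $B$, such that the following holds for every decomposition and all weights. If $\|u-u^*\|_*\le c$, then $d\mathcal F(u)$ is invertible,*

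$$\|\Phi(u)-u^*\|+\|\Phi(u)-u^*\|_*\le C\|u-u^*\|_*^2,$$

*and the iteration started at $u$ converges to $u^*$. In particular,*

$$r_\Phi\ge c\,\tau^{-1/2},\qquad\beta\le C\tau.$$

*If $k$ is constant, then $r_\Phi\ge c$ and $\beta\le C$.*

*Proof.* By (3.3), we may take $\sigma\le1$ as small as needed. Suppose that $(I-L)z=\sum_iD_i(f_i+E_iz)$, and let $J=\langle f+Ez\rangle$. Lemma 3.1 gives $\|z\|\le J$ and $[z]\le\sqrt2J$. By (3.6), $J\le\langle f\rangle+C\sigma J$. Hence $J\le2\langle f\rangle$ for small $\sigma$.

The choice $f=0$ shows that $d\mathcal F(u)$ is invertible. The choice $f=s$, together with (3.5), gives $\|z\|+[z]\le C\sigma^2$ for the solution of (3.4). Lemma 3.2, applied to $\Lambda(a,o)=o/\psi(a)$, transfers this bound to $\Phi(u)-u^*$.

After reducing $c$, each step at least halves $\|e\|_*$, so the iterates are defined and converge. The bounds on $r_\Phi$ and $\beta$ follow from (3.1). For constant $k$, the same argument applies with $\eta$ in place of $\sigma$, by the last assertion of Lemma 3.3. □

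Since the variance has a sign, the estimate can be reversed.

**THEOREM 3.5.** *Let $c_0>0$ and $|e|_\Sigma\le1$, and suppose that $\Phi(u)$ is defined. Assume that $k'(u^*)\ge c_0$ on every subdomain that has a ghost node where $e\ne0$, or that $k'(u^*)\le-c_0$ on all these subdomains. Then*

$$\|\Phi(u)-u^*\|+|e|_\Sigma^2\ \ge\ c\,\min\{1,\|e\|_*^2\},$$

*where $c$ depends only on $k$, $g$, $B$ and $c_0$.*

*Proof.* We may assume $\sigma>0$. Let $z$ solve (3.4). By (3.3), it suffices to exclude, for a small fixed $\varepsilon\le1/2$, the inequality

$$\|z\|+\eta^2\le\varepsilon^2\min\{1,\sigma^2\}.$$

Suppose that it holds, and let $J=\langle s+Ez\rangle$. Lemma 3.1 gives $[z]\le\varepsilon\sqrt{2J}$. Since $(1+\sigma)\min\{1,\sigma\}\le2\sigma$, Lemma 3.3 gives

$$\langle s+\tfrac12\kappa\Gamma(\omega)\rangle\le C\varepsilon\sigma^2,\qquad\langle Ez\rangle\le C\varepsilon\big(\sigma\sqrt J+\sigma^2\big).$$

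Thus $J\le C\sigma^2+C\sigma\sqrt J$. It follows that $J\le C\sigma^2$ and $\langle Ez\rangle\le C\varepsilon\sigma^2$.

Wherever some $\Gamma_i(\omega)$ is nonzero, $\kappa$ has a fixed sign and $|\kappa|\ge c$. Applying $G$ to (3.4), we obtain

$$\varepsilon^2\sigma^2\ge\|z\|\ge c[\omega]^2-C\varepsilon\sigma^2\ge\big(\tfrac34c-C\varepsilon\big)\sigma^2 .$$

This is impossible for small $\varepsilon$. □

### 3.3. Dependence on the subdomain size and the overlap.

Let now $\Omega=(0,1)^d$ with $d\ge2$, and let $A=-\Delta_h$ be the $(2d+1)$-point Dirichlet Laplacian on the uniform grid of size $h$. By the maximum principle, (2.2) holds with

$$B=\tfrac18(1+\sup|f|)+\sup|K(u_D)|,$$

independently of $h$. Constants may now depend on $d$.

Let $1/H$, $H/h$ and $\delta/h$ be integers, with $h\le\delta\le H/2\le1/4$. For $i\in\{0,\dots,1/H-1\}^d$, the sets $\Omega_i^0$ and $\Omega_i$ consist of the interior grid nodes in

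$$\prod_{a=1}^d\big[i_aH,(i_a+1)H\big)\qquad\text{and}\qquad\prod_{a=1}^d\big(i_aH-\delta,(i_a+1)H+\delta\big),$$

respectively. We assume that $D_i\ge2^{-d}$ on $\Omega_i^0$, which holds for RASPEN and ASPEN.

Let $\bar q$ be the maximum of $q'$ on $[-B-1,B+1]$. Put $\underline L_i=L_i[\bar qI]$ and $\underline L=\sum_iD_i\underline L_i$, so that $\underline L\le L$. We write $\operatorname{Lip}(\phi)$ for the Lipschitz constant of a grid function and $\mathcal B(x_0,R)$ for an open Euclidean ball.

**LEMMA 3.6.** *In this setting, the following statements hold.*

1. *$M_i[Q]\mathbf 1\le H\delta$ on $\Sigma$ for every $Q\ge0$.*
2. *Every entry of $L_i$ is at most $2d/(2d+1)$.*
3. *$\tau\le C/(H\delta)$.*
4. *$[\phi]^2\le\|\phi\|^2+3d\operatorname{Lip}(\phi)^2$ for every $\phi\in V$.*
5. *There are constants $C_1\ge2\sqrt d$ and $C_2$ with the following property. If $\mathcal B(x_0,R)\subset\Omega$ and $R\ge C_1H$, then $\varphi(x)=(R^2-|x-x_0|^2)_+^2$ satisfies*
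$$\underline L\varphi\ge(1-\lambda)\varphi\quad\text{on }\Sigma,\qquad\lambda:=C_2H\delta/R^2\le\tfrac12 .$$

*Proof.* (1) A node $x\in\Sigma\cap\Omega_i$ has a coordinate $x_a$ equal to $i_aH+\delta$ or $(i_a+1)H-\delta$. By the maximum principle, $M_i[0]\mathbf 1$ is bounded on $\Omega_i$ by

$$\tfrac12(x_a-i_aH+\delta)\big((i_a+1)H+\delta-x_a\big),$$

which equals $H\delta$ at such a node.

(2) It suffices to treat $L_i[0]$. A ghost node $y$ has a single neighbor $y'$ in $\Omega_i$, and $L_i[0]_{xy}=h^{-2}M_i[0]_{xy'}$. Since $d\ge2$, the node $y'$ has a neighbor $y''\in\Omega_i$ in a direction orthogonal to $y-y'$. Then $\tilde y=y+y''-y'$ is another ghost node.

By symmetry of $A$, row $x$ of $M_i[0]$ is a nonnegative discrete superharmonic function on $\Omega_i$. Hence $2d\,M_i[0]_{xy''}\ge M_i[0]_{xy'}$, that is, $2d\,L_i[0]_{x\tilde y}\ge L_i[0]_{xy}$. The claim follows because the row sum is at most one.

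(3) If $\phi$ is concave and nonnegative on $[0,1]^d$, then $(A+Q^*)\phi\ge0$. So (2.3) gives

$$L_j\phi\le\phi\quad\text{on }\Omega_j,\ \text{for every }j. \tag{3.7}$$

Let $p$ be the piecewise linear interpolant of $s(1-s)$ at the points of $H\mathbb Z$. Its slope drops by $2H$ at each of them. Put $\phi(x)=2H\delta+\sum_ap(x_a)$, and let $\ell_i$ be the affine function that equals $\phi-2H\delta$ on the $i$-th nonoverlapping cube.

We have $\ell_i\ge0$ on $[0,1]^d$, and $\ell_i\ge\phi$ at the ghost nodes of $\Omega_i$. Thus, on $\Omega_i^0$,

$$L_i\phi\le L_i\ell_i\le\ell_i=\phi-2H\delta.$$

Using (3.7) for the other subdomains, we get $(I-L)\phi\ge2^{1-d}H\delta\,\mathbf 1$. Apply $G$ to conclude.

(4) For $x\in\Omega_i$,

$$\Gamma_i(\phi)_x\le\mathbb E(\phi(Y)-\phi_x)^2\le\|\phi\|^2(\mathbf 1-L_i\mathbf 1)_x+\operatorname{Lip}(\phi)^2\sum_y(L_i)_{xy}|y-x|^2 .$$

We have $\langle(\mathbf 1-L_i\mathbf 1)_i\rangle=1$. Let $\xi$ be a coordinate function and $f_i=\xi-L_i\xi$. By (3.7), $0\le f_i\le1$, and so $\langle f\rangle=\|\xi\|\le1$. Lemma 3.1 gives $[\xi]^2\le2$. Finally,

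$$\sum_y(L_i)_{xy}(\xi_y-\xi_x)^2\le(\Gamma_i(\xi)+f_i^2)_x .$$

Summing over the $d$ coordinates proves the claim.

(5) Let $s(x)=R^2-|x-x_0|^2\le1$. Where $s\le0$, we have $(A+\bar q)\varphi\le0$. If $s(x)>0$ and $x'$ is a neighbor of $x$, then

$$\varphi(x')-\varphi(x)\ge2s(x)\big(s(x')-s(x)\big)+\big(s(x')-s(x)\big)_+^2 .$$

The increments $s(x')-s(x)$ sum to $-2dh^2$. Hence $(A+\bar q)\varphi\le(4d+\bar q)s\le CR^2$ at $x$.

If in addition $s(x)\le R^2/2$, some coordinate of $x-x_0$ has modulus at least $R/\sqrt{2d}\ge h$. One increment is then at least $hR/\sqrt{2d}$, and the bound improves to $(4d+\bar q)s-R^2/(2d)$. Therefore

$$(A+\bar q)\varphi\le0\quad\text{wherever } s\le\varepsilon R^2,\qquad \varepsilon=\frac1{2d(4d+\bar q)} .$$

Let $x\in\Sigma\cap\Omega_i$. If $s\le\varepsilon R^2$ on $\Omega_i$, then $(\varphi-\underline L_i\varphi)_x\le0$ by (2.3). Otherwise $s(x)\ge\varepsilon R^2/2$ for $C_1$ large, because $\Omega_i$ has diameter at most $2\sqrt dH$. In that case (2.3) and (1) give

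$$(\varphi-\underline L_i\varphi)_x\le CR^2H\delta\le C_2\frac{H\delta}{R^2}\varphi_x .$$

Sum with the weights $D_i$, and enlarge $C_1$ so that $\lambda\le1/2$. □

The next lemma gives a lower bound for the spectral radius of $dT(u)$. Its proof is the convexity argument behind the Friedland–Karlin inequality [8].

**LEMMA 3.7.** *Let $x_0$, $R$ and $\lambda$ be as in Lemma 3.6(5), and let $S=\Sigma\cap\mathcal B(x_0,R)$. There are probability weights $\pi_{x,i}$ on the pairs $(x,i)$ with $x\in S\cap\Omega_i$, independent of $u$, such that, whenever $|K(u)-w^*|_\Sigma\le1$,*

$$\log\rho\big(dT(u)\big)\ge-2\lambda+\sum_{x,i}\pi_{x,i}\big(\log k(u)-\log k(v_i)\big)_x .$$

*Proof.* By Lemma 3.6(5), the principal submatrix of $\underline L$ on $S$ has spectral radius $\rho_0\ge1-\lambda$. It has an irreducible principal submatrix, on a set $S'\subset S$, with the same spectral radius. Let $l,p>0$ be the left and right Perron vectors of the latter, with $\sum_xl_xp_x=1$. Then

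$$\Pi(x,i,y)=\rho_0^{-1}\,l_x\,(D_i\underline L_i)_{xy}\,p_y,\qquad x,y\in S',$$

is a probability distribution whose marginals in $x$ and in $y$ coincide.

We have $Q_i\le\bar qI$, since $|\omega_i|\le1$ on $\Omega_i$. By (2.6), $dT(u)$ dominates, on $S'$, the irreducible matrix with entries

$$\sum_i(D_i\underline L_i)_{xy}\,\frac{k(u)_y}{k(v_i)_x}.$$

Let $\tilde\rho\le\rho(dT(u))$ be its Perron root and $\tilde p>0$ its right Perron vector. Then

$$\frac{\tilde\rho}{\rho_0}=\sum_{x,i,y}\Pi(x,i,y)\,\frac{k(u)_y}{k(v_i)_x}\,\frac{\tilde p_y/p_y}{\tilde p_x/p_x}.$$

Apply Jensen's inequality to the logarithm. As the marginals coincide, the terms in $\tilde p/p$ cancel, and $\log k(u)_y$ may be replaced by $\log k(u)_x$. The claim follows with $\pi_{x,i}=\sum_y\Pi(x,i,y)$, since $\log(1-\lambda)\ge-2\lambda$. □

We can now prove the main result.

**THEOREM 3.8.** *In the setting of this subsection,*

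$$r_\Phi\ge c\sqrt{H\delta},\qquad\beta\le\frac C{H\delta},$$

*and the iteration converges from every initial guess with $\|e\|+\operatorname{Lip}(e)\le c$.*

*Let moreover $c_0>0$, and let $\mathcal B_0\subset\Omega$ be a ball of radius $R_0$. There are positive constants $H_0,r_0,c,C$, depending only on $k,g,B,d,c_0,R_0$, such that the following holds for $H\le H_0$.*

*(a) Suppose that $k'(u^*)\ge c_0$ on $\mathcal B_0$, or that $k'(u^*)\le-c_0$ on $\mathcal B_0$. Then there is $\chi\in V$ with $\|\chi\|=1$ such that*

$$\|\Phi(u^*+r\chi)-u^*\|\ge c\min\Big\{1,\frac{r^2}{H\delta}\Big\}$$

*for all $0<r\le r_0$ for which the left-hand side is defined. In particular, $\beta\ge c/(H\delta)$.*

*(b) Suppose that $(1/k)''(u^*)\le-c_0$ on $\mathcal B_0$, and that $u^*$ has Lipschitz constant at most $1/c_0$ there. Let $C\sqrt{H\delta}\le r\le r_0$. Consider the points of $\{\|u-u^*\|\le r\}$ that can be joined to $u^*$ by a continuous path in $V$ along which $d\mathcal F$ is invertible. They occupy at most the fraction*

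$$\exp\Big(-c\,\min\Big\{\frac r{\sqrt{H\delta}},\frac1H\Big\}^d\Big)$$

*of the volume of this ball. In particular, $r_\Phi\le C\sqrt{H\delta}$.*

*Proof.* The first assertions follow from Theorem 3.4 and Lemma 3.6(3) and (4).

*Proof of (a).* Apply Lemma 3.6(5) to the ball of radius $R=R_0/2$ concentric with $\mathcal B_0$, and let $S$ be its set of skeleton nodes. Let $\chi$ consist of independent random signs on $S$ and vanish elsewhere. By Lemma 3.6(2), the average of $\Gamma_i(\chi)_x$ over these signs is

$$\sum_{y\in S}(L_i)_{xy}\big(1-(L_i)_{xy}\big)\ge\frac{(L_i\mathbf 1_S)_x}{2d+1}.$$

Let $\bar x$ maximize $\varphi$ on $S$. On $\Sigma$, we have $\mathbf 1_S\ge\varphi/\varphi_{\bar x}$ and $L^j\varphi\ge(1-\lambda)^j\varphi$. Thus

$$(GL\mathbf 1_S)_{\bar x}\ge\sum_{j\ge1}(1-\lambda)^j\ge\frac1{2\lambda}.$$

Some choice of signs therefore gives $[\chi]^2\ge c/(H\delta)$.

Every subdomain with a ghost node in $S$ lies in $\mathcal B_0$. Theorem 3.5 gives

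$$\|\Phi(u^*+r\chi)-u^*\|\ge c\min\{1,r^2/(H\delta)\}-r^2 .$$

The last term is absorbed when $r_0$ and $H_0$ are small.

*Proof of (b).* The matrix $dT(u)$ is nonnegative and continuous in $u$, and $\rho(dT(u^*))=\rho(L)<1$. If $\rho(dT(u))>1$, every path from $u$ to $u^*$ contains a point where this spectral radius equals one. There, $1$ is an eigenvalue of $dT$ by the Perron–Frobenius theorem, so $d\mathcal F$ is singular.

It thus suffices to bound the probability that $\rho(dT(u))\le1$ when the components of $e$ are independent and uniform in $[-r,r]$. In the rest of the proof, $\mathbb E$ refers to this distribution. We take $r_0$ small enough for Lemma 3.7 to apply.

*Step 1: one ball.* Let $R\ge C_1H$ and $\mathcal B(x_0,2R)\subset\mathcal B_0$. Let $W$ be the sum in Lemma 3.7. The subdomains that occur in $W$ lie in $\mathcal B(x_0,2R)$, together with their ghost nodes.

Put $\xi=k(u^*)e$ and $\psi=k\circ K^{-1}$. The first two derivatives of $\log\psi$ at $w^*$ are $\kappa$ and

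$$\kappa_2=-\frac{(1/k)''(u^*)}{k(u^*)},$$

and $\kappa_2\ge c$ on $\mathcal B_0$. We have $\omega=\xi+\frac12\kappa\xi^2+O(r^3)$. By (2.7) and Lemma 3.6(1), $\omega_i=L_i\omega+O(r^2H\delta)$ on $\Sigma\cap\Omega_i$. Taylor's formula gives

$$W=W_1+W_2+O(r^3+r^2H\delta),$$

where $W_1=\sum\pi_{x,i}\kappa_x(\xi-L_i\xi)_x$ and

$$W_2=\frac12\sum_{x,i}\pi_{x,i}\Big(\kappa_2\big(\xi^2-(L_i\xi)^2\big)+\kappa\big(\kappa\xi^2-L_i(\kappa\xi^2)\big)\Big)_x .$$

On each of these subdomains and its ghost nodes, $u^*$ varies by $O(H)$. Also $A\mathbf 1=0$ there, so $0\le1-(L_i\mathbf 1)_x\le\bar qH\delta$ for $x\in\Sigma\cap\Omega_i$. Independence and Lemma 3.6(2) give

$$\mathbb E\big(\xi^2-(L_i\xi)^2\big)_x\ge\frac{r^2}3\Big(\frac{k(u_x^*)^2}{2d+1}-CH\Big),\qquad\big|\mathbb E\big(\kappa\xi^2-L_i(\kappa\xi^2)\big)_x\big|\le CHr^2 .$$

For $H_0$ small, we get $\mathbb EW_2\ge c_1r^2$ with a constant $c_1>0$. Since $|W_2|\le Cr^2$, the event $\{W_2\ge c_1r^2/2\}$ has probability at least $2p_0$, for a constant $p_0>0$.

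Under $e\mapsto-e$, the term $W_2$ is even and $W_1$ is odd. Hence the event

$$\mathcal E=\{W_2\ge c_1r^2/2,\ W_1\ge0\}$$

has probability at least $p_0$. It depends only on the values of $e$ in $\mathcal B(x_0,2R)$. For $r_0$ and $H_0$ small, Lemma 3.7 shows that on $\mathcal E$

$$\log\rho(dT(u))\ge\frac{c_1r^2}4-\frac{2C_2H\delta}{R^2}. \tag{3.8}$$

*Step 2: many balls.* Choose

$$R=\max\Big\{C_1H,\ \frac{4\sqrt{C_2H\delta/c_1}}r\Big\},$$

so that the right-hand side of (3.8) is positive. If $H_0$ is small and $r\ge C\sqrt{H\delta}$ with $C$ large, then $2R\le R_0$. So $\mathcal B_0$ contains at least $cR^{-d}$ disjoint balls of radius $2R$. The corresponding events $\mathcal E$ are independent, and each implies $\rho(dT(u))>1$. The probability that $\rho(dT(u))\le1$ is thus at most $(1-p_0)^{cR^{-d}}$, which is the stated bound.

Finally, $r=C\sqrt{H\delta}$ is admissible for $H_0$ small, and the fraction is less than one. Some segment from $u^*$ within this ball therefore contains a point where $\Phi$ is undefined. Hence $r_\Phi\le C\sqrt{H\delta}$. □

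**COROLLARY 3.9.** *Fix $k$ and $g$. In the setting of this subsection, the following are equivalent:*

1. *For all bounded data $f$ and $u_D$, the radius $r_\Phi$ is bounded below independently of $h$, $H$ and $\delta$.*
2. *The function $k$ is constant.*

*Proof.* If $k$ is constant, apply Theorem 3.4. Otherwise $1/k$ is bounded and nonconstant on $\mathbb R$, so it is not convex. Choose $s_0$ with $(1/k)''(s_0)<0$. The data $u_D=s_0$ and $f=g(s_0)$ give $u^*=s_0\mathbf 1$, and Theorem 3.8(b) applies. □

**Discussion:**

Lemma 3.6(5) implies $\tau\ge1/(1-\rho(L))\ge c/(H\delta)$ for small $H$. Under the respective hypotheses of Theorem 3.8, the conclusions therefore read

$$\beta\asymp\tau,\qquad r_\Phi\asymp\tau^{-1/2}.$$

The radius is much larger than the value $1/\beta$ suggested by the usual Newton estimate. Between these two scales, the first step may increase the maximum norm of the error, but it decreases $\|e\|_*$.

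Theorem 3.8(b) also concerns damping. The flow $\dot u=-d\mathcal F(u)^{-1}\mathcal F(u)$, which is the limit of small damping factors, cannot reach $u^*$ from the points that singular Jacobians separate from it. The Newton flow of $F$ converges from every point, because $F$ is a diffeomorphism. Full steps may jump over the singular set, and we do not claim that they fail for most initial guesses. Theorem 4.2 shows that they can fail on an open set.

For the class (2.1), there is a remedy that leaves the subdomain solvers unchanged. Taking $K(u)$ as the skeleton unknown in SRASPEN amounts to applying it to $Aw+q(w)=b$. This problem has constant conductivity, so Theorem 3.4 gives a radius independent of the decomposition.

## 4. Illustrations on Test Models.

In this section, $k(u)=1+u^2$, $K(u)=u+u^3/3$ and $g=0$. Newton's method for $F$ then acts node by node, whatever the matrix $A$:

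$$u^+-u^*=\frac{(2u+u^*)(u-u^*)^2}{3(1+u^2)} .$$

For real $s$ and $t$, we have $-\frac98t^2\le(2s+t)(s-t)\le\frac94s^2$. Hence

$$\|u^+-u^*\|\le\tfrac34\|u-u^*\|\quad\text{for all }u\in V,\qquad\text{if }\|u^*\|\le\sqrt2. \tag{4.1}$$

### 4.1. Nonlinear Diffusion on the Unit Square.

We take the test equation of [7], with data chosen so that the exact solution is $\bar u=\sin(\pi x_1)\sin(\pi x_2)$. We discretize it by the five-point scheme of Section 3.3, whereas the experiments of [7] use finite elements.

**COROLLARY 4.1.** *For this problem and small $H$, Newton's method converges from every initial guess and $\beta'\le C$. For RASPEN and ASPEN,*

$$c\sqrt{H\delta}\le r_\Phi\le C\sqrt{H\delta},\qquad\frac c{H\delta}\le\beta\le\frac C{H\delta},$$

*and the volume bound of Theorem 3.8(b) holds.*

*Proof.* The function $K(\bar u)$ is smooth and $\|A^{-1}\|\le1/8$, so $\|u^*-\bar u\|\le Ch^2$. Thus $u^*$ is uniformly Lipschitz, and (4.1) applies for small $h$. Choose a ball $\mathcal B_0$ on which $1/4\le\bar u\le1/2$. Since

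$$k'(s)=2s,\qquad(1/k)''(s)=\frac{6s^2-2}{(1+s^2)^3},$$

both parts of Theorem 3.8 apply. □

In a weak scaling study, $H/h$ and $\delta/h$ are fixed. The radius then decays like $N^{-1/2}$ and $\beta$ grows like $N$. This is consistent with experiments that show no deterioration from smooth initial guesses, since small Lipschitz errors converge independently of $N$.

### 4.2. An Attracting Cycle.

Consider

$$-\big((1+u^2)u'\big)'+u+u^3/3=0\quad\text{on }\mathbb R/\mathbb Z .$$

Its discretization is (2.1) with $A=-\Delta_h+I$ and $b=0$, so $u^*=0$ and $B=1$. We use $N=1/H$ equal subdomains with $\delta=H/2\in h\mathbb N$, and any weights.

**THEOREM 4.2.** *Let $N$ be a sufficiently large multiple of four. Newton's method converges to $u^*$ from every initial guess. The map $\Phi$ has an attracting cycle of period two, with skeleton values $\pm\zeta_N\mathbf 1$, where $\zeta_N\to\sqrt3$ as $N\to\infty$, uniformly in $h$. The basin of this cycle contains a nonempty open subset of $\{\|u-u^*\|<H\}$.*

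*Proof.* The first assertion is (4.1).

The skeleton consists of the midpoints $y_j=(j+\frac12)H$, and $y_j$ belongs only to the subdomain $(y_{j-1},y_{j+1})$. On $\Sigma$ we have

$$T(u)=K^{-1}(LK(u)),\qquad(L\phi)_j=\tfrac\ell2(\phi_{j-1}+\phi_{j+1}),\qquad\ell=\frac1{\cosh(\alpha H)},$$

where $\alpha\in(0,1]$ is defined by $\cosh(\alpha h)=1+h^2/2$. Put $\varepsilon=1-\ell$, so that $0<\varepsilon/\ell\le\cosh H-1<H^2$. By (2.5), it suffices to study the iteration on $\Sigma$.

*Step 1: constant states.* We have $T(\zeta\mathbf 1)=v(\zeta)\mathbf 1$ with $v(\zeta)=K^{-1}(\ell K(\zeta))$. The function $f_\varepsilon(\zeta)=(\zeta-v(\zeta))/\varepsilon$ extends smoothly to $\varepsilon=0$, with

$$f_0=\frac Kk,\qquad f_0'(\zeta)=\frac{1+\zeta^4/3}{(1+\zeta^2)^2}>0 .$$

For bounded $\zeta$ and small $\varepsilon$, its Newton map $\phi_\varepsilon$ is thus smooth in $(\varepsilon,\zeta)$. It is odd in $\zeta$, and

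$$\phi_0(\zeta)=-\frac{4\zeta^3}{3+\zeta^4},\qquad\phi_0(\sqrt3)=-\sqrt3,\qquad\phi_0'(\sqrt3)=0 .$$

The implicit function theorem gives $\zeta_N\to\sqrt3$ with $\phi_\varepsilon(\zeta_N)=-\zeta_N$ and $\phi_\varepsilon'(\zeta_N)\to0$.

*Step 2: stability in all directions.* We have $dT(\zeta\mathbf 1)=a(\zeta)L$ with $a(\zeta)=k(\zeta)/k(v(\zeta))$. Its row sums equal $v'(\zeta)=1-\varepsilon f_\varepsilon'(\zeta)<1$. Hence $(I-aL)^{-1}$ exists and is nonnegative, and $\Phi(\zeta\mathbf 1)=\phi_\varepsilon(\zeta)\mathbf 1$.

For any Newton map,

$$d\Phi(u)\xi=d\mathcal F(u)^{-1}d^2\mathcal F(u)\big(\xi,u-\Phi(u)\big).$$

At $u=\zeta_N\mathbf 1$, we have $u-\Phi(u)=2\zeta_N\mathbf 1$ and $d^2\mathcal F(u)(\xi,\mathbf 1)=-a'(\zeta_N)L\xi$. Therefore

$$d\Phi(\zeta_N\mathbf 1)=-2\zeta_N\,a'(\zeta_N)\,\big(I-a(\zeta_N)L\big)^{-1}L .$$

The entries of this matrix all have the same sign. Its norm is thus $\|d\Phi(\zeta_N\mathbf 1)\mathbf 1\|=|\phi_\varepsilon'(\zeta_N)|<1$. Since $\Phi$ is odd, the cycle is attracting.

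*Step 3: reaching the cycle in one step.* Let $\chi=(1,1,-1,-1,1,1,\dots)$, so that $L\chi=0$ and $\chi^2=\mathbf 1$. For $u=s\mathbf 1+t\chi$, we have $T(u)=v\mathbf 1$, where now

$$v=K^{-1}\big(\ell(s+st^2+s^3/3)\big).$$

A constant vector $\zeta\mathbf 1$ solves the Newton equation (2.5) exactly when $\mathsf D\zeta=\mathsf N$, with

$$\mathsf D=k(v)-\ell(1+s^2+t^2),\qquad\mathsf N=k(v)v-\ell s(1+s^2+3t^2)=-2\ell t^2s+O(s^3).$$

At $s=0$, the function $\mathsf N+\zeta_N\mathsf D=\zeta_N(\varepsilon-\ell t^2)$ has a simple zero at $t_0=\sqrt{\varepsilon/\ell}<H$. The implicit function theorem gives a curve $t(s)$, with $t(0)=t_0$, on which $\mathsf N=-\zeta_N\mathsf D$.

For small $s>0$ on this curve, we have $\|u\|<H$ and $\mathsf N<0$, hence $\mathsf D>0$. The nonnegative matrix $dT(u)$ then has row sums $1-\mathsf D/k(v)<1$. So $\Phi(u)$ is defined and equals $-\zeta_N\mathbf 1$. Extend $u$ by zero outside $\Sigma$. By continuity, a neighborhood of $u$ lies in the basin of the cycle. □

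## 5. Conclusion.

For the nonlinear diffusion systems (2.1), the local behavior of one-level ASPEN, RASPEN and SRASPEN is governed by the accumulated variance of the error on the skeleton. Errors that are small in the corresponding norm converge quadratically on every decomposition. On cubic decompositions, under the hypotheses of Theorem 3.8, the maximum norm radius is of exact order $\sqrt{H\delta}$, even in cases where the unpreconditioned method converges globally. The lack of scalability of one-level methods thus affects the outer iteration as well as the Krylov solver.

Our proofs use the M-matrix structure and the form of the flux in (2.1). They do not cover general Galerkin discretizations, gradient-dependent laws such as Forchheimer's, the inexact Jacobian of ASPIN, or two-level methods. They also do not address the gains reported in [7] for very distant initial guesses.
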